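# A SHORT PROOF OF BOCK'S THEOREM ON THE ESTIMATION OF NORMAL MEAN VECTORS

Claude

*Autonomous unpublished manuscript*

(Shrinkage to a closed convex polyhedron by a change of scale)

## I. INTRODUCTION

A vector $X$ is observed from the normal distribution on $\mathbb{R}^p$ with unknown mean $\theta$ and covariance $I_p$. An estimator $\hat\theta$ is judged by its risk

$$R(\theta,\hat\theta)=E\|\hat\theta(X)-\theta\|^2 .$$

For $p\ge 3$, James and Stein [7] improved on $X$ by moving it toward a fixed point. Bock [2] replaced the point by a closed convex polyhedron $Q$. Bock's estimators move $X$ toward its nearest point $P(X)$ in $Q$ whenever $P(X)$ lies on a face of codimension at least three.

These estimators can jump when $P(X)$ passes from one face to another, so Stein's identity [11] does not apply to them directly. The proof in [2] splits off linear subspaces, passes to a polar cone, cuts a face of that cone into simplicial cones, and integrates by parts in each piece. Sengupta and Sen [9] work region by region in the related problem where $\theta$ is restricted to a cone; see also [3, Section 5].

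The closest earlier work is that of Kuriki and Takemura [8] on convex sets with piecewise smooth boundary. (Spherically symmetric extensions appear in [6].) As I recall their argument, they condition on $P(X)$ and on the direction of $X-P(X)$. They find the conditional density of the distance from Weyl's tube Jacobian, and integrate by parts along each ray under boundary conditions. For a polyhedron this amounts to polar coordinates in each normal cone, and it is the shortest earlier route known to me.

The proof below shares with these works the fact that $P$ is constant along normal rays. It uses that fact to make one affine change of variables, and the risk inequality then follows from $e^x\ge 1+x$ and Fatou's lemma. No cone is subdivided, no polar coordinates or conditional densities occur, and nothing is integrated by parts. There are thus no boundary terms to control, and no inverse moment or derivative has to be shown integrable beforehand.

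Two of the devices have precedents. Differentiating a change of variables is an old way to obtain identities of Stein's type; see Bismut [1] and, recently, [4]. The truncation in Part C, when applied to the James–Stein estimator, gives the form first considered by Stein [10].

Section II states the theorem, Section III outlines the proof, and Section IV carries it out. The appendix proves the one geometric lemma used. It closes with an extension to general closed convex sets, on which the theorem does not depend.

## II. THE CLASS OF ESTIMATORS

Let

$$Q=\{y\in\mathbb{R}^p:\ \langle A_i,y\rangle\le b_i,\ i=1,\dots,n\}$$

be nonempty. A *face* is a nonempty set obtained from $Q$ by turning some, possibly none, of these inequalities into equalities. The relative interiors $F^I$ of the finitely many faces $F$ partition $Q$. Write $P(x)$ for the point of $Q$ nearest to $x$, and $d(x)$ for the codimension of the face whose relative interior contains $P(x)$.

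**THEOREM** (Bock). *Let $X$ be normal with mean $\theta\in\mathbb{R}^p$ and covariance $I_p$, and let $\hat\theta_1$ be an estimator with $\hat\theta_1(x)=x$ for $x\notin Q$. For each $d\ge3$ that is the codimension of a face of $Q$, let $g_d$ be a differentiable real function on $(0,\infty)$ such that*

a) $g_d(t)\le 1$ *for all $t$;*

b) $(1-g_d(t))\,\big(2d-t(1-g_d(t))\big)\ge 4t\,g_d'(t)$ *for all $t$, strictly on a set of positive Lebesgue measure.*

*Put*

$$\hat\theta_g(x)=\begin{cases}P(x)+g_{d(x)}\big(\|x-P(x)\|^2\big)\,(x-P(x)), & x\notin Q \text{ and } d(x)\ge3,\\[2pt] \hat\theta_1(x), & \text{otherwise.}\end{cases}$$

*Then $R(\theta,\hat\theta_g)\le R(\theta,\hat\theta_1)$ for every $\theta$. If $Q$ has a face of codimension at least three, the inequality is strict at every $\theta$ for which $R(\theta,\hat\theta_1)$ is finite.*

*Remark.* The two provisos for strictness are tacit in [2], and neither can be removed. Without such a face the two estimators coincide. An infinite risk of $\hat\theta_1$ must come from its values on $Q$, which $\hat\theta_g$ shares.

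The statement in [2] writes a single $g$ for all the $g_d$, and that case is included. It also has a condition c) on limits, imposed to justify integration by parts, which is not needed here.

*Example.* Take $g_d(t)=1-c_d/t$ with $0<c_d<2(d-2)$. The left side of b) exceeds the right by $c_d(2(d-2)-c_d)/t>0$. If $\hat\theta_1(x)=x$ everywhere and $Q$ has a face of codimension at least three, then $\hat\theta_g$ has risk below $p$ at every $\theta$.

## III. OUTLINE OF THE PROOF BY PARTS

A. The set of exterior points projecting into the relative interior of a given face is invariant under stretching $x-P(x)$ by a factor $s$. The stretching multiplies volume by $s^d$.

B. Letting $s$ decrease to one bounds the cross term of the loss, provided the shrinkage function is bounded.

C. The function $h=1-g_d$ is a limit of the bounded functions $h/(1+\delta h)$, which inherit condition b). This gives the risk inequality.

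D. The same invariance shows that the inequality is strict.

## IV. PROOF OF THE THEOREM

**A.** Fix $\theta$ and a face $F$ of codimension $d\ge3$. Let $\varphi$ be the density of $X$, and set

$$D=\{x\notin Q:\ P(x)\in F^I\},\qquad E_D[u]=\int_D u(x)\varphi(x)\,dx .$$

There are finitely many such sets $D$. They are disjoint, $\hat\theta_1(x)=x$ on each, and the two estimators agree outside their union. It is therefore enough to prove

$$E_D\|\hat\theta_g-\theta\|^2<E_D\|X-\theta\|^2. \tag{1}$$

Define the following functions of $x$:

$$Z=x-P(x),\qquad T=\|Z\|^2,\qquad W=\langle Z,\,x-\theta\rangle .$$

On $D$ we have $T>0$. Both $E_D[T]$ and $E_D|W|$ are finite, since $\|Z\|\le\|x-q\|$ for any fixed $q\in Q$.

For $s>0$ let $\Phi_s(x)=P(x)+sZ(x)$. By the Lemma in the appendix, $\Phi_s$ maps $D$ onto itself, multiplies $T$ by $s^2$, and agrees on $D$ with an affine map of determinant $s^d$. Hence for every Borel function $u\ge0$,

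$$\int_D u(\Phi_s(x))\,dx=s^{-d}\int_D u(x)\,dx. \tag{2}$$

**B.** For a differentiable function $f$ on $(0,\infty)$, write

$$\Lambda f(t)=d\cdot f(t)+2tf'(t).$$

We claim that if $f$ is bounded, $f\ge0$ and $\Lambda f\ge0$, then

$$E_D[\Lambda f(T)]\le E_D[f(T)W]. \tag{3}$$

Let $s=1+\varepsilon$ with $\varepsilon>0$. Then $\Phi_s(x)=x+\varepsilon Z$, so $\varphi(\Phi_s(x))=\varphi(x)\,e^{-\varepsilon W-\varepsilon^2T/2}$. Taking $u=f(T/s^2)\,\varphi$ in (2) gives

$$E_D\big[s^{-d}f(T/s^2)\big]=E_D\big[f(T)\,e^{-\varepsilon W-\varepsilon^2T/2}\big]\ \ge\ E_D\big[f(T)\,(1-\varepsilon W-\varepsilon^2T/2)\big].$$

Every term is finite because $f$ is bounded, so we may rearrange:

$$E_D\left[\frac{f(T)-s^{-d}f(T/s^2)}{\varepsilon}\right]\le E_D[f(T)W]+\frac{\varepsilon}{2}\,E_D[Tf(T)].$$

Now

$$\frac{\partial}{\partial s}\big(s^{-d}f(t/s^2)\big)=-s^{-d-1}(\Lambda f)(t/s^2)\le0 .$$

The difference quotient above is therefore nonnegative, and it tends to $\Lambda f(T)$ as $\varepsilon\downarrow0$. Fatou's lemma yields (3).

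**C.** Put $h=1-g_d$ and $B(t)=2\Lambda h(t)-t\,h(t)^2$. Conditions a) and b) say that $h\ge0$, that $B\ge0$, and that $S=\{t:B(t)>0\}$ has positive measure. On $D$ we have $\hat\theta_g(x)=x-h(T)Z$.

For $\delta>0$ let $f=h/(1+\delta h)$, so that $0\le f\le1/\delta$. Since $f\ge h/(1+\delta h)^2$ and $f'=h'/(1+\delta h)^2$,

$$2\Lambda f\ \ge\ \frac{2\Lambda h}{(1+\delta h)^2}\ =\ tf^2+\frac{B}{(1+\delta h)^2}\ \ge\ 0 .$$

Thus (3) applies to $f$. Combine it with the last display and the expansion

$$\|X-f(T)Z-\theta\|^2=\|X-\theta\|^2-2f(T)W+Tf(T)^2,$$

whose terms are all integrable. The result is

$$E_D\left[\|X-f(T)Z-\theta\|^2+\frac{B(T)}{(1+\delta h(T))^2}\right]\le E_D\|X-\theta\|^2 .$$

The integrand on the left is nonnegative, and $f\to h$ as $\delta\downarrow0$. By Fatou's lemma,

$$E_D\|\hat\theta_g-\theta\|^2+E_D[B(T)]\le E_D\|X-\theta\|^2\le p. \tag{4}$$

**D.** Suppose that $E_D[B(T)]=0$. Since $\varphi>0$, this means $\int_D I_S(T)\,dx=0$, where $I_S$ is the indicator of $S$. By (2), $\int_D I_S(s^2T)\,dx=0$ for every $s>0$. Tonelli's theorem then gives

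$$\int_D\left(\int_0^\infty I_S\big(s^2T(x)\big)\,ds\right)dx=0 .$$

But the inner integral is positive for every $x\in D$, because $S$ has positive measure, and $D$ has positive measure by the Lemma. This is a contradiction. So $E_D[B(T)]>0$, and (4) implies (1). ∎

## V. APPENDIX

Recall the usual test for a nearest point. For $y\in Q$,

$$P(x)=y\quad\text{if and only if}\quad\langle x-y,\,z-y\rangle\le0\ \text{ for all } z\in Q. \tag{5}$$

Indeed, by convexity, $y$ is nearest to $x$ exactly when

$$\|x-y-\lambda(z-y)\|^2-\|x-y\|^2=-2\lambda\langle x-y,z-y\rangle+\lambda^2\|z-y\|^2$$

is nonnegative for all $z\in Q$ and $0<\lambda\le1$.

**LEMMA.** *Let $F$ be a face of $Q$ of codimension $d\ge1$, and let $D=\{x\notin Q:P(x)\in F^I\}$. Then $D$ is a Borel set of positive Lebesgue measure. For each $s>0$, the map $\Phi_s(x)=P(x)+s(x-P(x))$ carries $D$ onto $D$. On $D$ it satisfies $P\circ\Phi_s=P$ and agrees with an affine map of determinant $s^d$.*

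*Proof.* Let $M$ be the affine hull of $F$, and let $\pi$ be the orthogonal projection onto $M$. Suppose $y=P(x)\in F^I$. For $z\in M$, both points $y\pm\lambda(z-y)$ lie in $F$ when $\lambda$ is small, so (5) gives $\langle x-y,z-y\rangle=0$. Thus $P=\pi$ on $D$. By (5) again, $x\in D$ if and only if

$$\pi(x)\in F^I,\qquad x\ne\pi(x),\qquad \langle x-\pi(x),\,z-\pi(x)\rangle\le0\ \text{ for all } z\in Q .$$

The first two conditions define an open set and the third a closed set, so $D$ is Borel. The affine bijection $x\mapsto\pi(x)+s(x-\pi(x))$ changes neither $\pi(x)$ nor the truth of these conditions. It fixes $M$ and multiplies the $d$ directions orthogonal to $M$ by $s$. This proves the assertions about $\Phi_s$.

To see that $D$ has positive measure, let $J$ index the constraints that hold with equality throughout $F$. Each remaining constraint is strict at some point of $F$. By averaging, there is a point of $F$ at which all of them are strict. Near that point $F$ coincides with $\{y:\langle A_i,y\rangle=b_i,\ i\in J\}$, so this affine space is $M$. Hence the affine map

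$$(y,\lambda)\mapsto x=y+\sum_{i\in J}\lambda_iA_i$$

takes $M\times\mathbb{R}^J$ onto $\mathbb{R}^p$, and so it takes $F^I\times(0,\infty)^J$ onto a nonempty open set. For $x$ in that set and $z\in Q$,

$$\langle x-y,\,z-y\rangle=\sum_{i\in J}\lambda_i\big(\langle A_i,z\rangle-b_i\big)\le0,$$

so $P(x)=y\in F^I$. Apart from the null set $M$, this open set lies in $D$. ∎

*Remark (general convex sets).* Let $Q$ be any nonempty closed convex set. For $y\in Q$ let

$$N(y)=\{v:\ \langle v,z-y\rangle\le0\ \text{ for all } z\in Q\},$$

and define $d(x)$ as the dimension of the span of $N(P(x))$. For a polyhedron, the proof of the Lemma shows that this is the earlier $d(x)$. Suppose that $g_3,\dots,g_p$ are differentiable and satisfy a) and b), and take $\hat\theta_1$ and $\hat\theta_g$ as in the Theorem. *Then $R(\theta,\hat\theta_g)\le R(\theta,\hat\theta_1)$. The inequality is strict if $R(\theta,\hat\theta_1)$ is finite and $\{x\notin Q:d(x)\ge3\}$ has positive measure.*

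The proof uses two standard facts. First, $P$ is Lipschitz with constant one. Second, an injective Lipschitz map $\Psi:\mathbb{R}^p\to\mathbb{R}^p$ is differentiable almost everywhere, and

$$\int_{\Psi(D)}v(y)\,dy=\int_D v(\Psi(x))\,|\det\Psi'(x)|\,dx$$

for Borel sets $D$ and Borel functions $v\ge0$ [5, Sections 3.1 and 3.3].

Fix $d\ge3$ and take $D=\{x\notin Q:d(x)=d\}$. This set is Borel, because for all $k$ and $m$ the points $y\in Q$ at which $N(y)$ contains $k$ unit vectors with Gram determinant at least $1/m$ form a closed set. By (5), $P\circ\Phi_s=P$. So $\Phi_s$ is a Lipschitz bijection of $\mathbb{R}^p$ that preserves $D$ and has inverse $\Phi_{1/s}$.

For $s>1$, the map $\Psi(x)=\Phi_{1/s}(x)=s^{-1}x+(1-s^{-1})P(x)$ is Lipschitz with constant one. By (5), $P(x+w)=P(x)$ for all $w\in N(P(x))$. Hence $\Psi'(x)$, where it exists, has norm at most one and multiplies the span of $N(P(x))$ by $1/s$. Hadamard's inequality gives $|\det\Psi'|\le s^{-d}$ almost everywhere on $D$.

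Taking $v=u\circ\Phi_s$ now yields (2) for $s>1$, with $\le$ in place of equality. Parts B and C need no more than this, so (4) holds. When $D$ has positive measure, Part D also applies, since it needs from (2) only that $\Phi_{1/s}$ takes null sets to null sets. Summing over $d$ proves the assertion.
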